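# A Short Proof of the N-Family Guarantee for Influence Maximization in Dynamic Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof that the N-Family method of Yalavarthi and Khan, which repairs a seed set after a graph update, returns a greedy solution of the updated graph under the maximum influence arborescence (MIA) model. The method therefore has approximation ratio $1-1/e$. We number the nodes in the order in which Greedy would select them from scratch, and show that the method only ever adds the smallest missing number or removes the largest number present. One invariant replaces the seven-lemma case analysis of the original proof. We also correct the formula for the infected region of a reductive update. As printed, it lacks a property that the original proof states and uses, and we show that the guarantee can fail without this property.

## 1 Introduction

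Influence maximization (IM) asks for $k$ seed nodes whose expected influence spread is as large as possible [5]. When a network changes in one place, many old seeds remain useful, and it is wasteful to select them all again. The N-Family method [10] discards only the seeds in an *infected region* around the update. It refills the seed set greedily, and then replaces the weakest seed until no outside node has a larger marginal gain. The main theorem of [10] gives this method a $1-1/e$ guarantee, on the ground that its output is a greedy solution of the updated graph.

A proof has to answer two questions.

- What does the old greedy run still tell us after the update?
- Why do steps taken in a different order reach the same result as a fresh run?

**Affected region.** The retained seeds do not interact with the infected region. A fresh run therefore selects all of them, in their old order, before any other uninfected node.

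**Updating the seed nodes.** It follows that the method always holds the union of *a prefix of the fresh run and a prefix of the retained seeds*. Insertions lengthen the first prefix, and removals shorten the second.

**Our contributions.**

- We derive termination, the bound on the number of replacements, and the guarantee from this one invariant (Theorem 1). The proof covers all six update types and uses no lemma of [10].
- We obtain the locality properties from a single formula for the marginal gain (Lemmas 1 and 2).
- We identify a term missing from Equation (9) of [10], and show that the theorem is false if that equation is taken literally (Appendix D).

## 2 Related Work

Kempe et al. [5] introduced the live-edge description of influence spread and applied the greedy analysis of Nemhauser et al. [6]. Chen et al. [2] defined the MIA model and proved that its spread is monotone and submodular. For evolving graphs, Song et al. [9] exchange seeds, and Ohsaka et al. [7] maintain reverse reachable sketches. Peng [8] gave a $(1-1/e-\epsilon)$-approximation for growing networks and a conditional lower bound for fully dynamic ones. These works analyze other algorithms.

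The closest work is that of Yalavarthi and Khan [10], to whom the algorithm, the infected regions and the theorem are due. We compare with their arXiv text (see also [11]), and we know of no other proof. After four locality lemmas, they use seven further lemmas, with cases according to the outcome of the stopping test, the origin of the last seed, and the location of a competing node. Our Lemmas 1 and 2 are versions of their locality lemmas, and our Lemma 3 extends their Inequality (14) to every retained seed. The new ingredients are the numbering and the invariant, which remove the need for their Lemmas 7–13. The invariant also gives the greedy condition at every position of the output, whereas their appendix checks it at the last position.

Two ideas behind our argument are familiar elsewhere. Dynamic algorithms for maximal independent set are analyzed by comparison with a fresh greedy run under fixed priorities [1]. That Greedy interleaves the greedy sequences of independent parts is the principle of marginal allocation [3, 4].

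## 3 Preliminaries

An influence graph $\mathcal G(V,E,P)$ is a directed graph with a probability $P_e$ on each edge. The probability of a path is the product over its edges. Fix a threshold $\theta\in(0,1]$, and call a path *strong* if its probability is at least $\theta$. Paths with no edges are strong.

### 3.1 Influence Maximization in Static Graphs

**MIA model.** Let $MIP(x,w)$ be the most probable path from $x$ to $w$. As in [2, 10], ties between paths follow a predetermined, consistent rule, so the strong paths $MIP(\cdot,w)$ form a tree. The model activates $w$ with the probability that an independent cascade in this tree reaches it.

Equivalently, declare each edge $e$ *live* independently with probability $P_e$. Let $A(x,w)$ be the event that all edges of $MIP(x,w)$ are live, or the empty event if there is no strong path from $x$ to $w$. The spread of a set $X$ is $\sigma(X)=\sum_w\Pr[\bigcup_{x\in X}A(x,w)]$. The marginal gain of a node $v\notin X$ is thus

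$$MG(X,v)=\sigma(X\cup\{v\})-\sigma(X)=\sum_{w}\Pr\Big[A(v,w)\setminus\bigcup_{x\in X}A(x,w)\Big].\tag{1}$$

**Families.** Let $MIIA(v)$ be the set of nodes with a strong path to $v$, and $MIOA(v)$ the set of nodes with a strong path from $v$. Put
$$F_1(v)=MIIA(v)\cup MIOA(v),\qquad F_2(v)=\bigcup_{w\in F_1(v)}F_1(w).$$
Then $x\in F_2(v)$ exactly when $F_1(x)$ meets $F_1(v)$, so this relation is symmetric.

**Lemma 1.** *The gain $MG(X,v)$ is nonnegative, does not increase as $X$ grows, and depends on $X$ only through $X\cap F_2(v)$.*

All three properties can be read from (1). The proofs of the lemmas and the theorem are in the Appendix.

**Greedy algorithm.** Fix distinct priorities on the nodes. For $v,v'\notin X$, we say that $v$ *beats* $v'$ at $X$ if $MG(X,v)>MG(X,v')$, or if these gains are equal and $v$ has higher priority. Greedy repeatedly adds the node that beats all other available nodes.

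A *greedy sequence* is a list of distinct nodes, each of which has maximum gain given its predecessors. These are exactly the outputs of Greedy under the various choices of priorities: to obtain a given greedy sequence, rank its nodes first, in order.

### 3.2 IM in Dynamic Graphs

An *additive* update inserts an edge, inserts a node with its edges, or raises an edge probability. A *reductive* update reverses one of these. The *origin* $u$ of the update is the tail of the edge, or the node itself.

From now on, $V$, $\sigma$ and $MG$ refer to the updated graph, and $MG_{old}$ refers to the old one. We assume $|V|>k$, since otherwise every node is a seed.

**Problem 1.** *Given the $k$ seeds $S$ selected by Greedy on the old graph, find a greedy sequence of length $k$ for the updated graph.*

## 4 Approximate Solution: MIA Model

We first describe the infected region (Section 4.1), then the algorithm and its guarantee (Section 4.2), and finally multiple updates (Section 4.3).

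### 4.1 Finding Affected Regions

Following [10], we compute $MIIA$ and families in the *larger* graph: the updated one for an additive update, and the old one for a reductive update. These families contain those of the other graph, so Lemma 1 holds with them in both graphs.

**Infected regions.** The first region is $\text{1-IR}=MIIA(u)$. The second is

$$\text{2-IR}=\begin{cases}\bigcup_{v\in\text{1-IR}}F_2(v)&\text{for an additive update,}\\[2pt] \text{1-IR}\ \cup\ \bigcup_{s\in S\cap\text{1-IR}}F_2(s)&\text{for a reductive update.}\end{cases}\tag{2}$$

For $N\ge3$, the region $N$-IR is the union of those sets $F_2(s)$, $s\in S$, that meet $(N-1)$-IR. The process ends when it finds no new seed. The *total infected region* $T$ is the union of all the regions. Since $\text{1-IR}\subseteq\text{2-IR}$, every infected node is examined, and we obtain the only property of $T$ that we need:

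> **(T)** $T$ contains $MIIA(u)$, and for each $s\in S$ the set $F_2(s)$ is either contained in $T$ or disjoint from $T$.

**Remark.** Property (T) is also what [10] asserts and uses, in its termination rule and its Lemmas 5 and 6. However, its Equation (9) omits the term "$\text{1-IR}\ \cup$" from the reductive case of (2). With that omission, both (T) and the guarantee can fail (Appendix D). This term is our only correction to the method.

**Retained seeds.** Let $R=S\setminus T$. List it as $r_1,\dots,r_{k'}$ in the old order of selection, and write $R_i=\{r_1,\dots,r_i\}$, with $R_0=\emptyset$. An inserted or deleted node lies in $T$. A deleted node is ignored whenever we work in the updated graph.

**Lemma 2.**

*(a) Let $Y\subseteq T$ and $Z\subseteq R$. Then $MG(Y\cup Z,v)$ equals $MG(Y,v)$ if $v\in T$, and equals $MG(Z,v)$ if $v\in R$.*

*(b) If $X\subseteq S$ and $v\notin T$, then $MG_{old}(X,v)=MG(X\cap R,v)$.*

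Infected nodes may still lower the gains of uninfected non-seeds. This only helps the retained seeds, which gives the next lemma.

**Lemma 3.** *Let $Y\subseteq T$ and $0\le i<k'$. At $Y\cup R_i$, the node $r_{i+1}$ beats every node outside $T\cup R_{i+1}$.*

### 4.2 Updating the Seed Nodes

#### 4.2.1 Approximation Algorithm

The method keeps the non-seeds in a priority queue $Q$. Its keys before the update are $MG_{old}(S,\cdot)$.

> **Algorithm 1: N-Family** (Algorithm 2 of [10])
>
> 1. Set $X\leftarrow R$, and $Q(t)\leftarrow\sigma(\{t\})$ for every $t\in T$.
> 2. Extend $X$ to $k$ nodes by Greedy, keeping $Q$ current.
> 3. Sort $X$ by running Greedy from $\emptyset$ with only the nodes of $X$ as candidates. Let $\ell$ be the last node, and let $w$ be the top of $Q$.
> 4. If $MG(X\setminus\{\ell\},\ell)\ge MG(X,w)$, output the sorted $X$. Otherwise remove $\ell$ from $X$, recompute the keys in $F_2(\ell)\setminus X$, and return to Step 2.

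A return to Step 2 is a *replacement*. By Lemma 2, the keys after Step 1 are the true gains $MG(R,\cdot)$. By Lemma 1, Step 4 refreshes every key that changes. Hence $w$ is always the node that Greedy would add to $X$, and the queue plays no further part in the analysis.

#### 4.2.2 Theoretical Performance Guarantee

**Theorem 1.** *Under the MIA model, for any region $T$ satisfying (T), Algorithm 1 stops after at most $k'$ replacements. Its output $X$ is a greedy sequence of the updated graph, with the same spread as the output of Greedy run from scratch. In particular,*
$$\sigma(X)\ \ge\ (1-1/e)\max_{|S^*|=k}\sigma(S^*).$$
*If a tie in Step 4 is also decided by the priorities of $\ell$ and $w$, the two outputs are identical.*

### 4.3 Extending to Batch Updates

For a batch, let the larger graph contain the nodes and edges of both snapshots, each edge with the larger of its probabilities. Let $T$ be the union of the regions of the individual updates, all computed in this graph. Then $T$ contains $MIIA(u)$ for every origin $u$, and the second part of (T) is preserved by unions. The proofs apply unchanged, with $u$ ranging over the origins.

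The theorem also applies to successive updates. The algorithm ends with a greedy sequence and an exact queue. Ranking that sequence first restores the hypotheses for the next update. If Step 4 uses the priorities, no re-ranking is needed.

## 5 Conclusions

N-Family always holds a prefix of the fresh greedy run together with a prefix of the retained seeds, and its guarantee follows from this invariant. The MIA model enters only through Lemmas 1 and 2, so the argument applies to any objective for which those lemmas hold.

## Appendix A: Proof of Lemmas 1 and 2

**Lemma 1.** Each term of (1) is nonnegative and can only shrink as $X$ grows. If $x\notin F_2(v)$, then for each $w$ one of $A(x,w)$ and $A(v,w)$ is empty, so $x$ affects no term. ∎

**Lemma 2.** Since $s\in F_2(s)$, property (T) says that $F_2(s)$ avoids $T$ for $s\in R$ and lies in $T$ for $s\in S\cap T$. By Lemma 1 and symmetry, the first fact gives (a). The second gives $MG_{old}(X,v)=MG_{old}(X\cap R,v)$ in (b).

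A path that starts outside $T$ and is strong in either graph avoids $u$, because otherwise its first node would lie in $MIIA(u)$. Thus the nodes outside $T$ have the same strong paths, with the same edge probabilities, in both graphs. By (1), $MG_{old}(X\cap R,v)=MG(X\cap R,v)$. ∎

## Appendix B: Proof of Lemma 3

Write $r=r_{i+1}$, and let $X$ be the set of old seeds selected before $r$, so that $X\cap R=R_i$. Any $v\notin T\cup R_{i+1}$ was available at that step and lost to $r$. By Lemmas 1 and 2,

$$MG(Y\cup R_i,v)\le MG(R_i,v)=MG_{old}(X,v)\le MG_{old}(X,r)=MG(R_i,r)=MG(Y\cup R_i,r).$$

If the two ends are equal, then $r$ and $v$ also tied in the old run, so $r$ has higher priority. ∎

## Appendix C: Proof of Performance Guarantee under MIA Model

**Numbering.** Run Greedy on the updated graph from $\emptyset$ until it has selected every node. Name the nodes $1,2,\dots,|V|$ in that order. Put $[j]=\{1,\dots,j\}$ and $g(v)=MG([v-1],v)$. For $a<b$, the greedy choice and Lemma 1 give

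$$g(a)\ \ge\ MG([a-1],b)\ \ge\ g(b).\tag{3}$$

Whenever this run holds a set $Y\cup R_i$ with $Y\subseteq T$ and $i<k'$, Lemma 3 shows that its next node lies in $T$ or is $r_{i+1}$. By induction,

$$r_1<\dots<r_{k'}\qquad\text{and}\qquad[r_i]\subseteq T\cup R_i\quad(1\le i\le k').\tag{4}$$

**Invariant.** Call a set *regular* if it has the form $[j]\cup R_i$.

*Claim. Let $X\ne V$ be regular, and let $m$ be its smallest missing node.*

1. *Greedy adds $m$ to $X$, with gain $g(m)$.*
2. *Sorting lists $X$ in increasing order, and each $x\in X$ enters with gain $g(x)$.*

We have $X=[m-1]\cup R_i$. If $X=[m-1]$, both parts follow from the definition of the numbering. Otherwise $m<r_i$. Then (4) gives $m\in T$ and
$$[m-1]=Y\cup R_h,\qquad X=Y\cup R_i$$
for some $Y\subseteq T$ and $h<i$.

Passing from $[m-1]$ to $X$ leaves the gain of $m$ unchanged (Lemma 2(a)) and raises no other gain (Lemma 1). So $m$ still beats every other available node, which proves part 1.

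The sort begins with $1,\dots,m-1$, since each of these in turn beats all available nodes. By Lemma 3, it continues with $r_{h+1},\dots,r_i$. For each such $r_p$, its gain in the sort and $g(r_p)$ both equal $MG(R_{p-1},r_p)$, by Lemma 2(a) and (4). This proves part 2.

**Execution.** The algorithm starts from the regular set $[0]\cup R_{k'}$. By the Claim, Step 2 adds the smallest missing nodes, which keeps $X$ regular with the same $i$. Step 3 then finds $\ell=\max X$ and $w=m$, and the stopping test reads
$$g(\ell)\ge g(m).$$
If the test fails, then $m<\ell$ by (3). Hence $\ell=r_i$, and its removal leaves the regular set $[m-1]\cup R_{i-1}$. Thus $X$ is always regular, and there are at most $k'$ replacements.

**Output.** Let $x_1<\dots<x_k=\ell$ be the output. For $p<m$ we have $x_p=p$, which is Greedy's own choice. For $m\le p\le k$ we have $m\le p\le x_p\le\ell$, so the stopping test and (3) force
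$$g(x_p)=g(p)=g(m).$$
By Lemma 1, no node gains more than $g(m)$ once $[m-1]$ has been selected. Therefore $x_1,\dots,x_k$ is a greedy sequence, and $\sigma(X)=\sum_{p\le k}g(x_p)=\sum_{p\le k}g(p)=\sigma([k])$.

If $a<b$ and $g(a)=g(b)$, then (3) shows that $a$ and $b$ tied at $[a-1]$, so $a$ has higher priority. A test that uses the priorities therefore replaces exactly when $m<\ell$, and stops exactly at $X=[k]$.

**Approximation ratio.** We finish with the standard argument of [6]. Let $X_p=\{x_1,\dots,x_p\}$ and $|S^*|=k$. For $p<k$, Lemma 1 gives
$$\sigma(S^*)-\sigma(X_p)\le\sum_{v\in S^*\setminus X_p}MG(X_p,v)\le k\big(\sigma(X_{p+1})-\sigma(X_p)\big).$$
By induction, $\sigma(S^*)-\sigma(X)\le(1-1/k)^k\sigma(S^*)\le\sigma(S^*)/e$. ∎

## Appendix D: The Correction for Reductive Updates

This example justifies the Remark in Section 4.1. It is not used in the proof.

Take $\theta=0.05$ and $k=101$. The nodes are $u$, $s$, $x_1,\dots,x_{101}$ and $y_1,\dots,y_{100}$, together with disjoint blocks $B_1,\dots,B_{101},W_1,\dots,W_{100}$ of 1000 sinks each. Put $W=\bigcup_iW_i$. An arrow to a set stands for an edge to each of its members.

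| Edges | $x_j\to u$ | $u\to s$ | $s\to W$ | $x_j\to W$ | $x_j\to B_j$ | $y_i\to W_i$ |
|---|---|---|---|---|---|---|
| Probability | 0.9 | 0.9 | 0.1 | 0.08 | 0.7 | 0.99 |

**Before the update.** The best paths from $x_j$ to $W$ pass through $s$, because $0.081>0.08$. The spreads of $s,u,x_j,y_i$ are $10001$, $9001.9$, $8802.71$ and $991$, so Greedy starts with $s$. From then on, each remaining $y_i$ gains $892$, each $x_j$ gains $701.9$, and every other node gains at most $1$. Hence $S=\{s,y_1,\dots,y_{100}\}$.

**After deleting the edge $us$.** The region $\text{1-IR}=\{u,x_1,\dots,x_{101}\}$ contains no seed. Equation (9) of [10] makes 2-IR empty, so all later regions are empty and all seeds are retained. Property (T) fails, since $s\notin T$ but $u\in F_2(s)$.

The last seed still gains $892$. Even before that seed is added, each $x_j$ gains only
$$701.9+0.08\,(99000\cdot0.009+1000\cdot0.9)=845.18,$$
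and the other non-seeds gain at most $1$. The algorithm therefore outputs $S$, whose spread is $10001+100\cdot892=99201$. However,
$$\sigma(\{x_1,\dots,x_{101}\})\ \ge\ 70700+10^5\,(1-0.92^{101})\ >\ 170600.$$
The ratio is below $0.59<1-1/e$. Since $S$ satisfies the greedy condition at its last position, the example also shows that this condition alone does not imply the guarantee.
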